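# One nat per variable: approximating typical likelihoods of cumulative distribution networks on arbitrary graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A cumulative distribution network (CDN) specifies a joint cumulative distribution function (CDF) as a product of local CDFs. Its likelihood is a mixed derivative, which junction tree methods compute at a cost exponential in the treewidth. We ask how much is lost by ignoring the loops and differentiating each local CDF separately. Doing so gives a convex relaxation that bounds the likelihood from above. For every CDN on $n$ variables with continuous mixed derivatives, we prove that this bound integrates to less than $e^n$, and we find the sharp constant for each graph. For data drawn from the model, the log-likelihood is therefore overestimated by at most $n+t$ with probability at least $1-e^{-t}$, whatever the graph and the strength of dependence. When the local derivatives are positive, message-passing computes the bound at a cost exponential only in the arity. Under the same assumption, loopy derivative-sum-product converges on all pairwise CDNs with an error of absolute value at most $n+t$ at that confidence, and the error on bounded-degree planar graphs can be reduced to $\varepsilon n+t$. Some restriction on the data is necessary: at arbitrary points, the likelihood of a planar network of trivariate logistic functions is NP-hard to approximate within $e^{n^j}$, for every $j$.

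## 1 Introduction

Multiplying CDFs is a convenient way to build multivariate models with local dependence, since the product needs no normalizing constant. The resulting cumulative distribution networks [8] move the difficulty elsewhere: to evaluate the density, the product must be differentiated once in every variable. On trees, the derivative-sum-product (DSP) algorithm does this exactly [8]. Huang, Jojic and Meek [9] showed that adding loops improves the fit to rainfall and epidemic data, and they gave an exact junction tree algorithm, JDiff, for the loopy case. Its cost is exponential in the treewidth, and they list approximate algorithms as future work. Silva [16] rewrote the likelihood as the partition function of a discrete model and studied auxiliary-variable samplers. Webb [19] studied sampling and learning for copula CDNs.

Guarantees for problems of this kind usually rest on the algebraic form of the factors. For bivariate functions the likelihood is a sum over matchings, where randomized approximation schemes are the natural tool [10, 14]. Deterministic bounds come from matrix scaling [12] and Gurvits's capacity inequality [6, 7], or from the Bethe approximation [1, 17, 18]. The capacity inequality assumes real stability, and its extensions assume a form of log-concavity [3]. The logistic functions used in [9] do not give stable polynomials, and we show that with three arguments per function no useful worst-case guarantee is possible unless P = NP.

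Our aim is to use a different resource. The numbers entering the computation are derivatives of probability distributions, and the data come from the same distributions. We prove that this is enough: **Gurvits's inequality holds after integration over the data, with the same constant, for arbitrary local CDFs.** We know of no earlier guarantee for CDN likelihoods that is uniform in the graph, the arities and the functions. The proof uses the conditional distribution transform of Rosenblatt [15], and the chain rule as it appears in proofs of Shearer's entropy inequality. The closest integral inequality we know is Finner's [5]. There the exponents are fixed in advance, whereas here an optimization takes place inside the integral.

From this inequality we derive a guarantee for learning, a message-passing algorithm, an error bound for DSP run on loopy graphs, and an approximation scheme for planar networks.

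## 2 Cumulative distribution networks

Let $V=\{1,\dots,n\}$ be the variable nodes and $S$ the set of $m$ function nodes. We write $v\in s$ when $v$ is an argument of function $s$. Let $d_v\ge1$ be the number of functions having $v$ as an argument, let $\Delta=\max_v d_v$, and let $k$ be the largest arity. The operator $\partial_A$ differentiates once in each variable of $A$. Logarithms are natural.

**Definition 2.1.** *A CDN is a product $F(\mathbf x)=\prod_{s\in S}\phi_s(\mathbf x_s)$ in which each $\phi_s$ is a CDF on $\mathbb R^s$ whose mixed derivatives $\partial_A\phi_s$, $A\subseteq s$, exist and are continuous. Its likelihood is $P(\mathbf x)=\partial_VF(\mathbf x)$.*

We call the $2^{|s|}$ nonnegative numbers $\partial_A\phi_s(\mathbf x_s)$ the *table* of $s$ at $\mathbf x$. If $p_s$ is the density of $\phi_s$, then for almost every $\mathbf x_s$,

$$\partial_A\phi_s(\mathbf x_s)=\int_{\mathbf y_{s\setminus A}\le \mathbf x_{s\setminus A}}p_s(\mathbf x_A,\mathbf y_{s\setminus A})\,d\mathbf y_{s\setminus A}.\tag{1}$$

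Indeed, the two sides have the same integral over every box in $\mathbf x_A$.

### 2.1 The likelihood as a coefficient

By the product rule, $P$ is a sum over the ways of assigning each variable to one of its functions [16]:

$$P(\mathbf x)=\sum_{\sigma}\prod_{s}\partial_{\sigma^{-1}(s)}\phi_s(\mathbf x_s).\tag{2}$$

Equivalently, $P(\mathbf x)$ is the coefficient of $z_1\cdots z_n$ in $\prod_sJ_s$, where

$$J_s(\mathbf x,\mathbf z)=\sum_{A\subseteq s}\partial_A\phi_s(\mathbf x_s)\prod_{v\in A}z_v .$$

### 2.2 Message-passing

Each DSP message of [8] consists of a value and a derivative. In terms of their ratio $\rho$, the updates are

$$\rho_{v\to s}=\sum_{s'\ni v,\ s'\ne s}\rho_{s'\to v},\qquad 
\rho_{s\to v}=\frac{\sum_{A\subseteq s\setminus v}\partial_{A\cup v}\phi_s\prod_{u\in s\setminus(A\cup v)}\rho_{u\to s}}{\sum_{A\subseteq s\setminus v}\partial_{A}\phi_s\prod_{u\in s\setminus(A\cup v)}\rho_{u\to s}}.\tag{3}$$

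These can be iterated on any graph. A fixed point with all $\rho_{s\to v}>0$ gives the estimate

$$P_{\rm DSP}=\prod_sZ_s\prod_vZ_v^{1-d_v},\qquad Z_v=\sum_{s\ni v}\rho_{s\to v},\quad Z_s=\sum_{A\subseteq s}\partial_A\phi_s\prod_{v\in s\setminus A}\rho_{v\to s}.\tag{4}$$

This is the Bethe estimate [20] of (2), and it is exact on trees.

## 3 Approximate differentiation in loopy graphs

A polynomial with nonnegative coefficients is at least as large as any one of its terms. This suggests replacing $P$ by the *capacity* [6]

$$C(\mathbf x)=\inf_{\mathbf z>0}\ \frac{\prod_sJ_s(\mathbf x,\mathbf z)}{\prod_vz_v},\tag{5}$$

which involves only the local tables. As an infimum of continuous functions, $C$ is measurable. With the convention $0^0=1$, put

$$\alpha_v=1-\frac1{d_v},\qquad \Gamma=\prod_v\alpha_v^{-(d_v-1)} .$$

A variable of degree one contributes $1$ to $\Gamma$, a variable of degree two contributes $2$, and every variable contributes less than $e$. In particular $\log\Gamma<n$.

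### 3.1 Integrating the capacity

To bound (5) we need a good choice of $\mathbf z$ for each $\mathbf x$. We build it from an auxiliary density $q>0$ on $\mathbb R^n$ whose marginal densities in $(x_1,\dots,x_v)$ are finite everywhere. Let $q_v=q(x_v\mid \mathbf x_{<v})$ be its conditional densities, and let $U_v=U_v(x_v\mid\mathbf x_{<v})\in(0,1)$ be the corresponding conditional CDFs. Define

$$a_v=\alpha_vU_v^{\alpha_v-1},\qquad b_v=\frac{U_v^{\alpha_v}}{q_v},\qquad W_s(\mathbf x)=\sum_{A\subseteq s}\partial_A\phi_s(\mathbf x_s)\prod_{v\in A}b_v\prod_{v\in s\setminus A}a_v .$$

The point of these definitions is that one choice normalizes all the functions at once.

**Lemma 3.1.** *For every $s$, $\int qW_s\,d\mathbf x=1$.*

*Proof.* Fix $\mathbf y\in\mathbb R^s$. Given $\mathbf x_{<v}$, define a measure in $x_v$ by

$$K_v^{\mathbf y}(dx_v)=\begin{cases}a_vq_v\,\mathbf 1\{x_v\ge y_v\}\,dx_v+U_v^{\alpha_v}\,\delta_{y_v}(dx_v),&v\in s,\\ q_v\,dx_v,&v\notin s.\end{cases}$$

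Since $a_vq_v$ is almost everywhere the derivative of $U_v^{\alpha_v}$ in $x_v$, the first part has mass $1-U_v(y_v\mid\mathbf x_{<v})^{\alpha_v}$. The atom supplies the remaining mass. This holds also when $\alpha_v=0$. So every $K_v^{\mathbf y}$ is a probability kernel, and integrating in the order $x_n,\dots,x_1$ gives $\int\prod_vK_v^{\mathbf y}=1$.

Multiply this identity by $p_s(\mathbf y)$ and integrate over $\mathbf y$. Expand the product of kernels according to the set $A\subseteq s$ of variables that use the atom. For these variables $x_v=y_v$ and $U_v^{\alpha_v}=b_vq_v$. By Tonelli's theorem and (1), the term indexed by $A$ equals

$$\int q\,\prod_{v\in A}b_v\prod_{v\in s\setminus A}a_v\ \partial_A\phi_s\,d\mathbf x .$$

These terms sum to $\int qW_s$. $\square$

In probabilistic terms, $qW_s$ is the density of a vector generated as follows. First draw $\mathbf Y$ from $\phi_s$. Then generate the coordinates in order. A coordinate outside $s$ is drawn from $q_v$, and a coordinate in $s$ is the maximum of $Y_v$ and a draw from the CDF $U_v^{\alpha_v}$.

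**Theorem 3.2.** *Every CDN satisfies*

$$P(\mathbf x)\le C(\mathbf x)\ \text{ for all }\mathbf x,\qquad\text{and}\qquad\int_{\mathbb R^n}C(\mathbf x)\,d\mathbf x\le\Gamma<e^n.$$

*On every graph there is a CDN for which $C=\Gamma P$ everywhere.*

*Proof.* The first inequality follows from Section 2.1.

For any positive numbers $a_v,b_v$, substituting $z_v=b_v/a_v$ in (5) gives

$$C\le\frac{\prod_sW_s}{\prod_va_v^{d_v-1}b_v}.$$

By continuity this remains true with $a_v=0$ at variables of degree one. For our choice, $(\alpha_v-1)(d_v-1)+\alpha_v=0$, so the powers of $U_v$ cancel and $a_v^{d_v-1}b_v=\alpha_v^{d_v-1}/q_v$. Hence

$$C\le\Gamma\,q\prod_sW_s .$$

The inequality of arithmetic and geometric means and Lemma 3.1 now give

$$\int q^{1-1/m}\,C^{1/m}\ \le\ \Gamma^{1/m}\,\frac1m\sum_s\int qW_s\ =\ \Gamma^{1/m}.\tag{6}$$

It remains to choose $q$. For $M>0$, let $C_M=\min(C,M)$ on $[-M,M]^n$ and $C_M=0$ elsewhere, and let $I=\int C_M$. With $\gamma$ the standard Gaussian density and $\eta>0$, take $q=(C_M+\eta\gamma)/(I+\eta)$. This density is positive and has finite marginals. The left side of (6) is at least $I/(I+\eta)^{1-1/m}$. Letting $\eta\to0$ gives $I\le\Gamma$, and letting $M\to\infty$ gives $\int C\le\Gamma$.

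For equality, take $\phi_s=\prod_{v\in s}G(x_v)$, where $G$ is the standard logistic CDF. Then (5) separates over the variables, and

$$\inf_{z>0}\frac{(G+zG')^{d}}{z}=\Big(\frac d{d-1}\Big)^{d-1}\,d\,G^{d-1}G',$$

with the first factor read as $1$ when $d=1$. The product of the terms $d_vG^{d_v-1}G'$ is $P$. $\square$

**Corollary 3.3.** *If $\mathbf X$ is drawn from the CDN, then for every $t\ge0$, with probability at least $1-e^{-t}$,*

$$0\le\log C(\mathbf X)-\log P(\mathbf X)\le\log\Gamma+t.$$

*If $\mathbf X$ is drawn from any density $Q$ with $\mathrm{KL}(Q\|P)<\infty$, then*

$$0\le\mathbb E\big[\log C(\mathbf X)-\log P(\mathbf X)\big]\le\log\Gamma+\mathrm{KL}(Q\|P).$$

*Proof.* Under $P$ we have $\mathbb E[C/P]\le\Gamma$, so Markov's inequality gives the first claim. For the second, write $\log(C/P)=\log(C/Q)+\log(Q/P)$ and apply Jensen's inequality to the first term. $\square$

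### 3.2 Maximum-likelihood learning

Consider a family of CDNs with parameter $\boldsymbol\theta$ on a fixed graph. Maximizing an upper bound on the likelihood is ordinarily unsafe, because the optimizer may only find parameters at which the bound is loose. Theorem 3.2 limits this effect. The function $C_{\boldsymbol\theta}/\Gamma$ integrates to at most one, so it bounds from below the probability density $R_{\boldsymbol\theta}=C_{\boldsymbol\theta}/\int C_{\boldsymbol\theta}$.

**Corollary 3.4.** *Let $\mathbf x_1,\dots,\mathbf x_N$ be arbitrary data, and suppose $\hat{\boldsymbol\theta}$ maximizes $\sum_i\log C_{\boldsymbol\theta}(\mathbf x_i)$. Then*

$$\frac1N\sum_i\log R_{\hat{\boldsymbol\theta}}(\mathbf x_i)\ \ge\ \sup_{\boldsymbol\theta}\frac1N\sum_i\log P_{\boldsymbol\theta}(\mathbf x_i)-\log\Gamma .$$

*Proof.* Use in turn $R_{\hat{\boldsymbol\theta}}\ge C_{\hat{\boldsymbol\theta}}/\Gamma$, the optimality of $\hat{\boldsymbol\theta}$, and $C_{\boldsymbol\theta}\ge P_{\boldsymbol\theta}$. $\square$

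No assumption on the source of the data is needed. The guarantee concerns the density $R_{\hat{\boldsymbol\theta}}$, which need not be a CDN. On held-out data, $\log C_{\hat{\boldsymbol\theta}}-\log\Gamma$ is a conservative score for this density and can be compared directly with the scores of normalized models.

### 3.3 Running time analysis

Fix a point $\mathbf x$ at which all table entries are positive, and let

$$B=\max_{s,\ v\in s,\ A\subseteq s\setminus v}\big|\log(\partial_{A\cup v}\phi_s/\partial_A\phi_s)\big| .$$

If $v$ is an argument of $s$ only, the infimum over $z_v$ is approached as $z_v\to\infty$. We may then delete $v$ and replace the table of $s$ by that of $\partial_v\phi_s$. This changes none of $P$, $C$, $P_{\rm DSP}$ and $\Gamma$, and it does not increase $B$. In the proofs of this subsection and the next we therefore assume that all $d_v\ge2$.

With $z_v=e^{y_v}$, we have $\log C=\inf f$, where

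$$f(\mathbf y)=\sum_s\log J_s(e^{\mathbf y})-\sum_vy_v .$$

The terms of $J_s$, divided by their sum, form a distribution on subsets $A\subseteq s$. Let $\tau_{vs}=\partial\log J_s/\partial y_v$ be the probability that $v\in A$. Pairing $A$ with $A\cup v$ shows that

$$\Big|\log\frac{\tau_{vs}}{1-\tau_{vs}}-y_v\Big|\le B.\tag{7}$$

> **Algorithm 1:** Approximate differentiation by scaling.
>
> **Input:** positive tables at $\mathbf x$, and a number of sweeps $T$.
>
> 1. Differentiate out the variables of degree one, and set $\mathbf y\leftarrow\mathbf 0$.
> 2. Repeat $T$ times:
>    - each function $s$ sends $\tau_{vs}$ to each of its variables;
>    - each variable sets $y_v\leftarrow y_v-\frac4{k\Delta}\big(\sum_{s\ni v}\tau_{vs}-1\big)$.
> 3. Return $\hat P=e^{f(\mathbf y)}$.

**Theorem 3.5.** *If the tables at $\mathbf x$ are positive and $T\ge k\Delta(B+\log\Delta)^2/(8\varepsilon)$, then $C\le\hat P\le e^{\varepsilon n}C$. Each sweep uses $O(\sum_s|s|2^{|s|})$ arithmetic operations and exponentials.*

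*Proof.* The gradient of $f$ has entries $\sum_s\tau_{vs}-1$. By (7), the entry for $v$ is nonnegative when $y_v\ge B$ and negative when $y_v\le-B-\log\Delta$. Clipping the coordinates one at a time to $[-B-\log\Delta,B]$ does not increase $f$. So $f$ has a minimizer $\mathbf y^*$ with $\|\mathbf y^*\|^2\le n(B+\log\Delta)^2$.

The Hessian of $\log J_s$ is the covariance matrix of the indicator vector of $A$, and its trace is at most $k/4$. Thus $f$ is convex, with Hessian at most $LI$ for $L=k\Delta/4$. Algorithm 1 is gradient descent with step $1/L$. After $T$ steps from the origin, its value exceeds the minimum by at most $L\|\mathbf y^*\|^2/(2T)$ [2, Theorem 3.1], which is at most $\varepsilon n$. $\square$

The number of sweeps does not depend on the treewidth, and it depends on the sizes of the table entries only through their logarithms. Every iterate gives a valid upper bound on $P$.

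Zero entries can be removed at the cost of one additional nat in total. Replace $\phi_s$ by $(1-\eta)\phi_s+\eta\prod_{v\in s}G(x_v)$, with $G$ logistic and $\eta=1/(m+1)$. The new tables are positive, and by (2) the new capacity $C'$ is at least $(1-\eta)^mP\ge P/e$. Since $\int C'\le\Gamma$, Corollary 3.3 holds for $eC'$ with $\log\Gamma+1$ in place of $\log\Gamma$.

### 3.4 Derivative-sum-product on loopy graphs

We can now bound the error of the tree algorithm when it is run on a graph with loops. The comparison between the Bethe estimate and capacity follows the pattern known for permanents and stable polynomials [17, 18]. The convergence argument uses Birkhoff's contraction coefficient for positive $2\times2$ matrices.

**Theorem 3.6.** *Suppose the tables at $\mathbf x$ are positive.*

1. *Every fixed point of (3) satisfies $P_{\rm DSP}\le C$.*
2. *Some fixed point satisfies $P_{\rm DSP}\ge C/\Gamma$.*
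3. *If $k\le2$, the fixed point is unique, and parallel updates converge to it geometrically from any positive initialization.*

*Proof.* For $\boldsymbol\mu_s\in(0,1)^s$, let

$$\Psi_s(\boldsymbol\mu_s)=\min_{\mathbf y_s}\big[\log J_s(e^{\mathbf y_s})-\boldsymbol\mu_s\cdot\mathbf y_s\big].$$

The table is positive, so by the standard theory of exponential families the minimum is attained at the unique vector $\mathbf y_s=(y_{vs})$ with $\tau_{vs}=\mu_{vs}$, and $\nabla\Psi_s=-\mathbf y_s$. Let $\mathcal M$ be the set of positive arrays with $\sum_{s\ni v}\mu_{vs}=1$ for all $v$. On $\mathcal M$ define

$$\mathcal B(\boldsymbol\mu)=\sum_s\Psi_s(\boldsymbol\mu_s)+\sum_{v,\,s\ni v}(1-\mu_{vs})\log(1-\mu_{vs}).$$

Using a common $\mathbf y$ in all the minima shows that the first sum is at most $\log C$. Equality holds at $\boldsymbol\mu^*=\boldsymbol\tau(\mathbf y^*)$, which lies in $\mathcal M$ because $\nabla f(\mathbf y^*)=0$. By convexity, the second sum lies in $[-\log\Gamma,0]$. Therefore

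$$\mathcal B\le\log C\ \text{ on }\mathcal M,\qquad\mathcal B(\boldsymbol\mu^*)\ge\log C-\log\Gamma.\tag{8}$$

*Part 1.* At a fixed point, put $\mu_{vs}=\rho_{s\to v}/Z_v$ and $y_{vs}=-\log\rho_{v\to s}$. Then $\boldsymbol\mu\in\mathcal M$ and $1-\mu_{vs}=\rho_{v\to s}/Z_v$. The second update in (3) says that

$$\frac{\tau_{vs}}{1-\tau_{vs}}=\frac{\rho_{s\to v}}{\rho_{v\to s}},\tag{9}$$

so $\tau_{vs}=\mu_{vs}$. Hence $\Psi_s=\log Z_s-\sum_{v\in s}(1-\mu_{vs})\log\rho_{v\to s}$. Summing over $s$ gives $\mathcal B(\boldsymbol\mu)=\log P_{\rm DSP}$, and (8) applies.

*Part 2.* Let $h$ be the binary entropy function. By (7), the partial derivatives of $\Psi_s-\sum_vh(\mu_{vs})$ are bounded by $B$ in absolute value. So $\mathcal B$ is the sum of a Lipschitz function and $-\sum\mu_{vs}\log\mu_{vs}$, and it extends continuously to the closure of $\mathcal M$. Moving a fraction $\delta$ of the way from a boundary point to the uniform array gains order $\delta\log(1/\delta)$ and loses $O(\delta)$. The maximum is thus attained at some $\boldsymbol\mu\in\mathcal M$.

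At this point the Lagrange conditions say that $y_{vs}+\log(1-\mu_{vs})$ does not depend on $s$. Call this value $-\log Z_v$. Set $\rho_{v\to s}=e^{-y_{vs}}=Z_v(1-\mu_{vs})$, and define $\rho_{s\to v}$ by the second update in (3). Then (9) gives $\rho_{s\to v}=Z_v\mu_{vs}$, so the first update holds as well. We have found a fixed point, and its value is $\mathcal B(\boldsymbol\mu)\ge\mathcal B(\boldsymbol\mu^*)$. Apply (8).

*Part 3.* Measure the distance between message vectors by the largest absolute log-ratio of their entries. The first update in (3) is a sum of positive terms, so it does not increase this distance, whatever the degree. A unary function sends a constant message. A function $\phi$ of $u$ and $v$ applies the map

$$\rho\mapsto\frac{\rho\,\partial_v\phi+\partial_{uv}\phi}{\rho\,\phi+\partial_u\phi}.$$

In logarithmic coordinates, the derivative of this map is the difference of two logistic sigmoids whose arguments differ by $c=\log\frac{\phi\,\partial_{uv}\phi}{\partial_u\phi\,\partial_v\phi}$. Its absolute value is at most $\tanh(|c|/4)<1$. A full sweep is therefore a strict contraction, and Banach's theorem applies. $\square$

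**Corollary 3.7.** *For a pairwise CDN with everywhere positive tables, loopy DSP converges and satisfies $P_{\rm DSP}\ge P/\Gamma$ at every point. For $\mathbf X$ drawn from the model,*

$$|\log P_{\rm DSP}(\mathbf X)-\log P(\mathbf X)|\le\log\Gamma+t$$

*with probability at least $1-e^{-t}$.*

*Proof.* Theorem 3.6 gives $C/\Gamma\le P_{\rm DSP}\le C$. Apply Theorem 3.2 and Corollary 3.3. $\square$

The bivariate logistic functions of [9] have positive tables, so the corollary covers their rainfall and H1N1 models.

## 4 Applications

We consider the two kinds of network used in the experiments of [9]: grids, and products of logistic functions. All the statements are analytic, and we report no numerical experiments.

### 4.1 Grids and planar graphs

A product of several functions of a CDN is again a CDF, so we may merge groups of functions without changing $P$. Variables used by only one group then contribute nothing to $\log\Gamma$. Thus JDiff can be used inside the groups and Algorithm 1 between them, and the error is bounded by the number of shared variables. Cutting a graph into small pieces is a standard way to approximate partition functions, usually with an error that grows with the strength of the cut interactions [11]. Here that strength does not enter the error.

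**Corollary 4.1.** *Consider CDNs with everywhere positive tables whose bipartite graph is planar, with $\Delta$ and $k$ bounded by constants. For $0<\varepsilon<1$, one can compute from the tables a value $\hat P(\mathbf x)\ge P(\mathbf x)$ in*

$$O(n\log n)+2^{O(1/\varepsilon^2)}(1+B)^2n$$

*operations, such that for $\mathbf X$ drawn from the model,*

$$\log\hat P(\mathbf X)-\log P(\mathbf X)\le\varepsilon n+t$$

*with probability at least $1-e^{-t}$. For a square grid with a function on each edge, $2^{O(1/\varepsilon)}(1+B)^2n$ operations suffice.*

*Proof.* The bipartite graph has $O(n)$ nodes. By [13], one can delete $O(n/\sqrt\ell)$ of them, in time $O(n\log n)$, so that every remaining component has at most $\ell$ nodes. Merge the functions within each component, and leave each deleted function by itself. A variable is shared only if it was deleted or is adjacent to a deleted function. For a suitable $\ell=O(1/\varepsilon^2)$, at most $\varepsilon n/2$ variables are shared.

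Each merged table can be computed by enumeration in $2^{O(\ell)}$ operations. By the product rule, merging increases $B$ by at most $\log\Delta$. Apply Theorem 3.5 with accuracy $\varepsilon/2$, followed by Corollary 3.3.

On a grid, use square blocks of side $\ell=\lceil4/\varepsilon\rceil$. At most $2n/\ell$ variables are shared, and each block has at most $4\ell$ of them. After the other variables are differentiated out, its table has at most $2^{4\ell}$ entries. JDiff computes each entry in $2^{O(\ell)}$ operations [9, Theorem 3.2], using a row-by-row junction tree with a bounded number of functions per node. $\square$

### 4.2 Logistic models at atypical points

The guarantees above cannot hold at every point, even for the functions used in practice. Consider the logistic CDF with Gumbel margins and dependence parameter $1/2$,

$$\phi(\mathbf x_s)=e^{-\Lambda(\mathbf x_s)},\qquad\Lambda(\mathbf x_s)=\Big(\sum_{v\in s}e^{-2x_v}\Big)^{1/2},$$

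with two or three arguments. At $\mathbf x=w\mathbf 1$, each $-\partial_A\Lambda$ with $A\ne\emptyset$ is a positive constant times $e^{-w}$. So there is an absolute constant $c>1$ such that, for all $w\ge0$,

$$c^{-1}\le\phi\le1,\qquad c^{-1}e^{-w}\le\partial_A\phi\le c\,e^{-w}\quad(A\ne\emptyset).\tag{10}$$

Place the bivariate function on the three edges of a triangle. Every term of (2) differentiates at least two functions, so $P=O(e^{-2w})$. On the other hand, $J_s\ge2(\phi\,\partial_{uv}\phi\,z_uz_v)^{1/2}$, which gives $C\ge8c^{-3}e^{-3w/2}$. Both $C/P$ and $P_{\rm DSP}/P$ are therefore unbounded as $w\to\infty$. With three arguments per function, every efficient algorithm meets a similar obstacle.

**Proposition 4.2.** *For every fixed integer $j\ge1$, it is NP-hard to approximate $P(\mathbf x)$ within a factor $e^{n^j}$. This holds for planar CDNs with $\Delta\le3$ in which every function is the trivariate logistic CDF above, at points with polynomially bounded integer coordinates.*

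*Proof.* It suffices to treat $j\ge2$. Three-dimensional matching is NP-complete when the incidence graph is planar and each element lies in two or three triples [4]. Create a variable for each element and a function for each triple, so that $m\le n$, and evaluate at $w\mathbf 1$.

The sum (2) has at most $3^n$ terms. By (10), a term that differentiates $i$ of the functions is within a factor $c^n$ of $e^{-iw}$. Always $i\ge n/3$, with equality exactly when those triples form a perfect matching. Hence $P\ge c^{-n}e^{-wn/3}$ if a perfect matching exists, and $P\le(3c)^ne^{-wn/3-w}$ otherwise. For $w=3n^j$ and large $n$, these two thresholds differ by a factor greater than $e^{2n^j}$. $\square$

These networks satisfy the hypotheses of Corollary 4.1. The same models thus have log-likelihoods that are NP-hard to approximate within any polynomial additive error at arbitrary points, yet can be approximated within $\varepsilon$ per variable on their own samples.

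## 5 Discussion

A CDN needs no normalizing constant, and Theorem 3.2 shows that this property nearly survives the removal of its loops. The relaxed likelihood has total mass between $1$ and $\Gamma$, whatever the local CDFs are. One nat per variable is a coarse error for weakly dependent models. The value of the bound lies in its uniformity: it applies to dense graphs, to large arities and to nearly singular dependence.

The constant $\Gamma$ is sharp for the capacity, but we do not know the best constant for loopy DSP. For arity three and above, we have shown that a good DSP fixed point exists, but not that the iteration finds it, so Algorithm 1 is the method with a guarantee there. Two further questions remain open. One is whether an efficient algorithm can achieve error $o(n)$ on typical data for all CDNs of bounded arity. The other is under what conditions maximizing $C_{\boldsymbol\theta}$ also gives an accurate CDN $P_{\hat{\boldsymbol\theta}}$.
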